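\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pind}{\mathbb{P}_{\mathrm{ind}}}
\newcommand{\Piso}{\mathbb{P}_{\mathrm{iso}}}

\title{How Much of a Random Regular Graph\\ Must a Nested Graph Neural Network Read?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Nested Graph Neural Network (NGNN) encodes a rooted subgraph around every node. Zhang and Li proved that it distinguishes almost all pairs of $n$-node $r$-regular graphs, using subgraphs of total size about $n^{3/2}$, and they left memory-efficient versions to future work. The usual remedy is to keep only some of the subgraphs. We determine how far this remedy can go, up to the power of a logarithm. For every fixed $r\ge3$, no procedure that reads at most $n/(\log n)^K$ nodes can tell two independent random $r$-regular graphs from two randomly labeled copies of one such graph, except with vanishing advantage. Here $K$ is an absolute constant. The bound allows any base network, any heights, node identifiers, and any adaptive selection policy whose own reads are counted. Conversely, rooted subgraphs of total size $O(n/\sqrt{\log n})$ suffice, given node identifiers and unrestricted computation. The number of nodes that must be read is therefore $n/(\log n)^{\Theta(1)}$. The best earlier lower bound we know of for these graphs is of order $\sqrt n$, which is nearly tight when one of the two graphs is known in advance.
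\end{abstract}

\section{Introduction}

Message passing graph neural networks (GNNs) give the same representation to all unattributed $r$-regular graphs on $n$ nodes. Regular graphs have thus become a standard test for more expressive models. The Nested GNN of Zhang and Li~\cite{ngnn} passes this test. It runs a base GNN on the height-$h$ subgraph around each node and pools the results. With $h$ slightly above $\frac12\log_{r-1}n$, it distinguishes almost all pairs of regular graphs.

At this height each of the $n$ subgraphs has more than $\sqrt n$ nodes. Zhang and Li identify the cost of copying all subgraphs as the obstacle to scaling their model. Later work samples the subgraphs, or learns a policy that selects a few~\cite{esan,gnnak,osan,mag,policy}. How much can be discarded before the guarantee on regular graphs is lost?

There are reasons to hope for large savings. A single subgraph with about $\sqrt n$ nodes is a fingerprint of its root~\cite{bollobas82,mossel}. If one regular graph is known in full, then $\widetilde O(\sqrt n)$ queries almost always suffice to test another against it~\cite{tauber}. Moreover, two samples of $q$ nodes from one graph share about $q^2/n$ nodes, which is a large overlap long before $q$ is linear.

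We show that this overlap \textbf{cannot be detected} until $q$ is within a polylogarithmic factor of $n$. For fixed $r\ge3$, a procedure that reads $n/(\log n)^K$ nodes sees asymptotically the same distribution whether its two random regular inputs are independent or isomorphic (Theorem~\ref{thm:lower}). It also cannot select corresponding roots in two copies of one graph (Corollary~\ref{cor:roots}). Some logarithmic factor is necessary: with identifiers and unrestricted computation, $O(n/\sqrt{\log n})$ nodes are enough (Theorem~\ref{thm:upper}).

\section{Preliminaries}

\subsection{Notation and problem definition}

Fix $r\ge3$, put $b=r-1$, and let $n\to\infty$ with $rn$ even. Graphs have node set $[n]$ and no attributes. To \emph{read} a node is to obtain the labels of its neighbors. We compare two distributions on pairs $(G,G')$.
\begin{itemize}
\item Under $\Pind$, they are independent uniformly random simple $r$-regular graphs.
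\item Under $\Piso$, $G$ is such a graph and $G'=\pi(G)$ for a hidden uniformly random permutation $\pi$.
\end{itemize}
A procedure reads nodes of both graphs and answers ``same'' or ``different''. Its \emph{view} consists of its random bits and everything it has read. Its \emph{advantage} is $\Pind(\text{different})-\Piso(\text{different})$. It \emph{distinguishes almost all pairs} if the advantage is $1-o(1)$.

\subsection{Nested graph neural networks}

The rooted subgraph $G_v^h$ is induced by the nodes within distance $h$ of $v$. It has at most $3b^h$ nodes. An NGNN applies a base GNN and a subgraph pooling to each $G_v^h$, and then pools over $v$. It is \emph{proper} if message passing and both poolings are injective.

Theorem~1 of~\cite{ngnn} states that, for small $\delta>0$, a proper NGNN of height at most
\[
h_\delta=\left\lceil\Big(\frac12+\delta\Big)\frac{\log n}{\log(r-1-\delta)}\right\rceil
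\]
gives different outputs on almost all pairs. An NGNN is permutation invariant, so testing its two outputs for equality has advantage $1-o(1)$.

\section{Sampled Nested Graph Neural Network}

In this section we define the models to which the lower bound applies, and then state the results.

\subsection{Limitations of comparing sampled outputs}

Once roots are sampled, the output is random and can differ on two copies of one graph. Different outputs on different graphs are then no evidence of expressive power, since pure noise has the same property. The second term in the advantage accounts for this. It vanishes for an invariant model with the equality test, so our definition extends the usual one.

\subsection{The sampled NGNN framework}

\begin{definition}
A \textbf{sampled NGNN} extracts rooted subgraphs $G_{v_1}^{h_1},G_{v_2}^{h_2},\ldots$ and outputs a function of them. Each root and height may depend on random bits and on the labeled subgraphs already extracted. Its \textbf{size} is the maximum total number of nodes in the extracted subgraphs.
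\end{definition}

The function may be any base GNN followed by any outer network, including one that passes messages between subgraphs. The two inputs may be processed with the same random bits, and an arbitrary \emph{comparator} turns the two outputs into an answer. A sampled NGNN of size $M$ reads at most $M$ nodes of each input.

\subsection{The representation power of sampled NGNN}

\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ such that the following holds for every fixed $r\ge3$. Consider a randomized procedure that adaptively reads at most $n/(\log n)^K$ nodes of $G$ and $G'$, in any order. The total variation distance between its views under $\Pind$ and $\Piso$ is $o(1)$, uniformly over all such procedures.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The theorem has three consequences. First, a sampled NGNN needs size $\Omega(n/(\log n)^K)$ to have any constant advantage, whatever its base network. Second, height does not help: at height $h$ it needs $\Omega(nb^{-h}/(\log n)^K)$ roots, which is $n^{1/2-O(\delta)}$ at height $h_\delta$. Third, the proof shows that good roots cannot be found cheaply.

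\begin{corollary}\label{cor:roots}
Suppose a procedure as in Theorem~\ref{thm:lower} outputs sets $R,R'$ of at most $k$ nodes of $G,G'$, respectively. Then $\Piso(\pi(R)\cap R'\ne\emptyset)\le O(k^2/n)+o(1)$.
\end{corollary}

Thus order $\sqrt n$ roots are needed before the two selections meet, just as for uniform sampling. The next theorem, proved in Appendix~\ref{app:upper}, shows that Theorem~\ref{thm:lower} is tight up to the value of $K$.

\begin{theorem}\label{thm:upper}
For every fixed $r\ge3$, there are a sampled NGNN of size $O(n/\sqrt{\log n})$ and a computationally unrestricted comparator with advantage $1-o(1)$. The NGNN uses uniformly random roots, height $\Theta(\log n)$, one proper message passing layer, and the node labels as input features.
\end{theorem}

\subsection{Discussion}

\textbf{Why the threshold is nearly linear.} The following heuristic guides the proof. The graph has about $nb^\ell$ paths of length $\ell$. An explored region with $q$ nodes contains at most about $qb^{\ell/2}$ of them, because a path can branch on its way down a search tree but not on its way up. Two unrelated regions should therefore share about $q^2/n$ paths of each logarithmic length. This number does not grow with $\ell$, so the overlap stays a forest until $q$ is close to $n$. We show that trees in the overlap can be moved without changing what has been read.

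\textbf{Scope.} We bound the number of nodes read. This bounds the memory of a batched implementation and the running time of a sequential one, but not the peak memory of the latter. A policy that processes the whole graph before selecting subgraphs has already read $n$ nodes, and we do not bound how many subgraphs it then needs.

\section{Related work}

Bollob\'as~\cite{bollobas82} showed that distance sequences of length $(\frac12+\delta)\log_b n$ identify the nodes of a random regular graph. Mossel and Sun~\cite{mossel} found the radius at which rooted neighborhoods determine the graph. Guarantees at about the same radius hold for distance encoding~\cite{de}, NGNN~\cite{ngnn} and $K$-hop message passing~\cite{khop}. All three models read the entire input.

Subgraphs are sampled at random in~\cite{esan,gnnak} and selected by learned policies in~\cite{osan,mag,policy}. Bevilacqua et al.~\cite{policy} separate learned from random policies on unions of circulant graphs. Tahmasebi et al.~\cite{tahmasebi} give a worst-case bound on the number of encoded graphs needed to count substructures. Neither result concerns the cost of distinguishing typical regular graphs.

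The closest work is in property testing. Goldreich~\cite{goldreich} showed that testing isomorphism of two unknown bounded-degree graphs with polylogarithmic components takes $\widetilde\Theta(n^{2/3})$ queries. Goldreich and Tauber~\cite{tauber} showed that testing isomorphism to a known graph takes $\widetilde\Theta(\sqrt n)$ queries for almost all regular graphs. By Theorem~\ref{thm:lower}, the cost for these same graphs is nearly squared when neither input is known.

Our proofs borrow several ideas. The swap in Appendix~\ref{app:swap} combines switchings~\cite{mckay} with a closure rule in the style of Kempe chains. Ganassali et al.~\cite{ganassali} permute tree components of an intersection graph to rule out graph alignment. The pointwise comparison of transcript probabilities is as in Patarin's H-coefficient method~\cite{patarin}. We also use the small-to-large argument from union--find, and the up--down factorization behind Haagerup's inequality~\cite{haagerup}. The comparator in Theorem~\ref{thm:upper} looks for a dense common subgraph, as Ding and Du~\cite{ding} do for correlated Erd\H{o}s--R\'enyi graphs.

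\section{Conclusions}

For fixed degree $r\ge 3$, distinguishing almost all pairs of regular graphs requires reading $n/(\log n)^{\Theta(1)}$ nodes. Sampling can thus lower the exponent of the total subgraph size in Zhang and Li's theorem from about $3/2$ to $1$, and no further. The exact power of the logarithm remains open.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first outline the argument. We answer the queries as under $\Pind$, while maintaining an isomorphic pair of graphs that agrees with all answers. Each new answer is accommodated by a swap (Section~\ref{app:swap}). The process is unlikely to fail if certain obstructions, called defects, are rare (Section~\ref{app:couple}). Defects are rare when the two explored regions have a sparse overlap (Section~\ref{app:defects}). A sparse overlap also makes the hidden permutation hard to predict. Together with a path count for each region (Section~\ref{app:tame}), this keeps the overlap sparse (Section~\ref{app:sparse}).

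\textbf{The configuration model.} Until Section~\ref{app:finish} we work with multigraphs. Each node has $r$ half-edges, and $N=rn$. A graph is a perfect matching $\alpha$ of the half-edges, viewed as an involution. Under $\Pind$, the matchings $\alpha,\alpha'$ are independent and uniform. Under $\Piso$, we have $\alpha'=\pi\alpha\pi^{-1}$, where $\pi$ is a uniform permutation of the half-edges that maps nodes to nodes.

A \emph{query} returns the partner of a half-edge in one of the graphs. We may assume that the procedure is deterministic, makes at most $q$ queries, and never asks about a known edge. Its \emph{transcript} $\tau_t$ after $t$ queries records partial matchings $H\subseteq\alpha$ and $H'\subseteq\alpha'$.

A \emph{state} is a pair $\omega=(\alpha,\pi)$, and $\Omega$ is the set of states. Under $\Piso$, given a transcript $\tau$, the state is uniform on
\[
\Omega_\tau=\{(\alpha,\pi):H\subseteq\alpha,\ \pi^{-1}H'\subseteq\alpha\}.
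\]
Color the edges of $H$ \emph{red} and those of $\pi^{-1}H'$ \emph{blue}, together with their half-edges. An edge is \emph{shared} if it has both colors and \emph{blank} if it has neither.

\textbf{Conventions.} Paths are oriented and repeat no node; a single node is a trivial path. Cycles include loops and double edges. For a large absolute constant $K_0$, put
\begin{gather*}
\Lambda=\ln n,\qquad q=\lfloor n\Lambda^{-K_0}\rfloor,\qquad \epsilon=q/n,\qquad \eta=\epsilon^{1/4},\qquad \zeta=b^{-1/2}e^{1/\Lambda},\\
\ell_0=\lceil\Lambda^6\rceil,\qquad m=2\ell_0,\qquad D=\lceil\Lambda^2\rceil,\qquad m_1=(2m+1)D.
\end{gather*}
Constants in $O(\cdot)$ may depend on $r$. We write $X\lesssim Y$ if $X\le\Lambda^cY$ for large $n$, where $c$ is an absolute constant \emph{independent of $K_0$}. There are finitely many such estimates, so we can choose $K_0$ to make every quantity that is $\lesssim\eta$ tend to zero.

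\subsection{An explored region contains few paths}\label{app:tame}

Call a transcript \emph{tame} if both $F=H$ and $F=H'$ satisfy
\begin{equation}\label{eq:tame}
\sum_{\text{nontrivial paths }P\subseteq F}\zeta^{|P|}\le\epsilon^{1/2}n,
\qquad
\sum_{\text{cycles }C\subseteq F}\zeta^{|C|}\le\epsilon^{1/2}.
\end{equation}

\begin{lemma}\label{lem:tame}
Under $\Pind$, the probability that the final transcript is not tame is $\lesssim\epsilon^{1/2}$.
\end{lemma}

\begin{proof}
It suffices to treat $H$. Given the past, each possible answer has probability at most $2/N$. Build a rooted forest on the at most $2q$ nodes seen. If the queried node is new, make it a root. If the answer's node is then new, make it a child of the queried node. Otherwise call the edge a \emph{collision} and its half-edges \emph{ends}. Let $d$ denote distance in the forest, and put $d_0=\lceil8\log_b\Lambda\rceil$.

\emph{Distant collisions.} Fix a node $u$ and a depth $i$. There are $O(b^i)$ half-edges at descendants of $u$ at depth $i$. Each is queried at most once and then causes a collision with probability $O(\epsilon)$. Each is also the answer to any given later query with probability at most $2/N$. So the conditional probabilities of creating an end there sum to $O(\epsilon b^i)$.

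By the Chernoff bound for adapted indicators, with probability $1-O(1/n)$ there are $O(\epsilon b^i+\Lambda)$ such ends for all $u$ and all $i\le\log_bn$. For larger $i$ we use the bound $2q$.

Let $M_i$ be the $0/1$ matrix, with nodes as rows and ends as columns, that records the $i$th ancestor of each end. Its squared operator norm is its largest row sum. Hence
\[
\sum_{i\ge j}\zeta^i\|M_i\|=O\big(\Lambda\sqrt\epsilon+\sqrt\Lambda\,b^{-j/2}\big).
\]
Let $W$ be the matrix on ends with entries $\zeta^d\,\mathbf 1[2d_0\le d<\infty]$. A forest path goes up and then down, so $W$ is entrywise at most $\sum_{\max(i,j)\ge d_0}\zeta^{i+j}M_i^{\mathsf T}M_j$. Thus $\|W\|=O(\Lambda^{-3})$.

The same factorization, with row sums at most $\min(rb^i,2q)$, shows that the matrix $(\zeta^{d(u,v)})$ on all seen nodes has norm $O(\Lambda^2)$.

\emph{Nearby collisions.} Join two collisions if they have ends at forest distance less than $2d_0$. We claim that, with probability $1-O(1/n)$, every resulting cluster has fewer than $k=\lceil3\Lambda/\ln(1/\epsilon)\rceil$ collisions.

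Otherwise take $k$ collisions joined in a tree by $k-1$ short forest paths. These paths split the $2k$ ends into $k+1$ groups, each spanning a subtree of the forest. Specify the top node of each subtree by its rank in the order of discovery. Specify the rest by a depth-first traversal of the tree of collisions that spells out the short paths and marks the top nodes. The traversal has $O(d_0k)$ symbols from an alphabet of size $O(r)$. So there are at most $(2q)^{k+1}\Lambda^{ck}$ descriptions, with $c$ absolute.

A description addresses each end by the rank of a top node, a descending route, and a half-edge index. Such an address is resolved as soon as its node is seen. Each prescribed collision therefore gets one trial, when one of its ends is first queried, and succeeds with conditional probability at most $2/N$. We need $k$ successes at distinct steps. The union bound gives
\[
(2q)^{k+1}\Lambda^{ck}(2/N)^k\le n\epsilon^{2k/3}\le1/n.
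\]

A \emph{run} is a path that begins and ends with a collision and whose forest stretches are all shorter than $2d_0$. It uses collisions of one cluster, so its length is at most $2d_0k\le(72/K_0)\log_bn$. In the configuration model, every ball of radius $\ell$ contains at most one cycle with probability $1-O(b^{4\ell}/n)$~\cite{bordenave}. Taking $\ell=\lfloor\frac15\log_bn\rfloor$, we may assume that at most two runs join any two ends. The symmetric matrix $R$ that sums $\zeta^{|P|}$ over runs with given first and last half-edges then has $\|R\|\le4k\le\Lambda$.

\emph{Summation.} A path that uses a collision consists of runs separated by long forest stretches, with one further forest stretch at each end. With probability $1-n^{-\Omega(1)}$, the path sum is therefore at most
\[
O(q\Lambda^2)+O(q\Lambda^4)\,\|R\|\sum_{j\ge0}(\|W\|\|R\|)^j\le q\Lambda^6.
\]
A query at node $u$ increases the cycle sum in expectation by at most $(2r/N)\sum_{P\text{ from }u}\zeta^{|P|}$. Each node is queried at most $r$ times. Over the steps that begin with path sum at most $q\Lambda^6$, these increments total $\lesssim\epsilon$. Markov's inequality finishes the proof.
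\end{proof}

\subsection{Swaps and defects}\label{app:swap}

Fix $\tau$ and $\omega\in\Omega_\tau$. An ordered pair $(x,y)$ of half-edges is \emph{open} if at least one of them is red and at least one is blue. In that case $(\alpha x,\alpha y)$ is open too.

A \emph{cell} is an ordered pair of nodes together with a bijection between their half-edges. It thus contains $r$ pairs of half-edges. It is \emph{diagonal} if its two nodes are equal. There are $r!\,n^2$ cells, and each pair $(x,y)$ lies in $b!$ of them. For each set $\{(x,y),(\alpha x,\alpha y)\}$, join the cells containing the first pair to those containing the second by an independent uniform matching. The result is the \emph{cell graph}. An edge of it is open if its pairs are open.

To \emph{grow a tree} from a non-diagonal cell, follow unused open edges in breadth-first order, ordering the pairs of a cell by their smaller half-edge. Stop just before the first step that would repeat a node, either by reaching a node already present or by entering a diagonal cell. The tree is \emph{complete} if the open edges run out first. Its \emph{support} is its set of nodes, together with the node of the diagonal cell if one stopped the growth. Each step uses a fresh matching, so each new cell is uniform among the $b!$ possibilities.

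Take a family of node-disjoint complete trees. Let $s$ be the involution that exchanges the two half-edges of every pair in their cells. Write $s=s_0s_1s_2$, where $s_0$ acts on the pairs with no red half-edge, $s_1$ on the open pairs, and $s_2$ on the remaining pairs. To \emph{swap} the trees is to pass to
\[
\omega^*=(\alpha^*,\pi^*)=(s_0\alpha s_0,\ \pi s).
\]

\begin{lemma}\label{lem:swap}
We have $\omega^*\in\Omega_\tau$. The same cells form complete trees for $\omega^*$, and swapping them again gives $\omega$. Outside the swapped nodes, the colors of half-edges and the edges between them do not change.
\end{lemma}

\begin{proof}
The map $s_0$ fixes all red half-edges, so $H\subseteq\alpha^*$. By completeness, $\alpha$ permutes the open pairs of the trees, so it commutes with $s_1$. Hence $\pi^*\alpha^*(\pi^*)^{-1}=\pi s_2\alpha s_2\pi^{-1}$. This contains $H'$ because $s_2$ fixes all blue half-edges.

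Red half-edges stay in place and blue ones are moved by $s$. So each pair of the trees remains in the same one of the three classes. Also $\alpha^*=\alpha$ on their open pairs. The remaining statements follow.
\end{proof}

\begin{definition}
A \textbf{ladder} is an ordered pair of node-disjoint paths of equal length whose corresponding steps form open pairs. A \textbf{defect} is either a ladder of length $\ell_0$, or a ladder of length less than $\ell_0$ extended by one open pair of non-backtracking steps such that
\begin{enumerate}
\item[(a)] one of the two new endpoints is one of the two starting nodes, or
\item[(b)] the ladder has length zero and the two new endpoints coincide.
\end{enumerate}
Let $\mathcal D=\sum_\Delta b^{-|\Delta|}$, where the sum is over defects and $|\Delta|$ is the number of steps in each of the two walks.
\end{definition}

Each defect $\Delta$ is traced by $O(b^{-|\Delta|})$ walks of the cell graph in expectation. Starting from the open edges, delete every edge on such a walk and \emph{flag} its end cells. Call what remains the \emph{pruned graph}.

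\begin{lemma}\label{lem:prune}
The expected number of deleted edges and flagged cells is $O(\ell_0\mathcal D)$. Every incomplete tree contains a flagged cell. Every component of the pruned graph with a non-diagonal cell is a tree of diameter less than $\ell_0$ in which no node occurs twice.
\end{lemma}

\begin{proof}
The first statement follows from the count of walks. Consider the step that stops a growth. If it enters a diagonal cell, it is a defect of type (b). Otherwise it reaches a node of an earlier cell. The route from that cell through the tree and along this step is then a defect of type (a), or contains a ladder of length $\ell_0$. This proves the second statement. The same argument applied to growth within the pruned graph, which contains no defect, proves the third.
\end{proof}

\subsection{A coupling controlled by defects}\label{app:couple}

\begin{lemma}\label{lem:couple}
Let $\beta=\E_{\mathrm{iso}}\min(1,\mathcal D/n)$, evaluated when the procedure halts. The total variation distance between its transcripts under $\Pind$ and $\Piso$ is $\lesssim\beta+\epsilon$.
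\end{lemma}

\begin{proof}
\emph{The move.} Suppose the transcript is $\tau$, the state is $\omega$, and the next query is a half-edge $x$ of the first graph. For the second graph, exchange the roles of the graphs. Draw $z$ uniformly from the non-red half-edges other than $x$. Put $y=\alpha x$ and $w=\alpha z$. We try to make $z$ the answer.
\begin{enumerate}
\item If $z=y$, keep the state.
\item Otherwise, if $xy$ and $zw$ are blank, replace them by $xz$ and $yw$ and keep $\pi$. This \emph{touches} their end nodes.
\item Otherwise sample a cell graph, and choose uniformly one of its $b!$ edges from $(y,z)$ to $(x,w)$. Call it the \emph{bridge}. It is not open, since none of the four half-edges is red. Fail if either of its cells is diagonal. Grow trees $A$ and $B$ from its cells at $(y,z)$ and $(x,w)$, respectively. Fail if neither is complete or if their supports meet. Otherwise swap the complete one, or the smaller one if both are complete, taking $A$ in a tie. This touches the swapped nodes.
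\end{enumerate}
In case 3, $s_0$ exchanges exactly one of the pairs $(y,z)$ and $(x,w)$ and fixes the other two half-edges. So $\alpha^*x=z$ and $\alpha^*w=y$.

The move is reversible. In case 3, given $z$, a successful outcome $(A,B)$ has probability $(b!)^{-|A|-|B|}$. Start instead from $\omega^*$ and draw $y$. By Lemma~\ref{lem:swap}, the same outcome, with the two coordinates of $A$ exchanged, has the same probability and leads to $\omega$. If the unswapped tree is incomplete, it stops at the same step because its support was not touched. Cases 1 and 2 are clearly reversible. Thus successful moves form a symmetric substochastic kernel on $\Omega_\tau$, and a move and its reverse touch the same nodes.

\emph{The coupling.} Start from a uniform state $\omega_0$. At query $t$, make a move to obtain $\omega_t$, and answer $z$. After a failure, continue with uniform answers. The transcript has law $\Pind$. By symmetry of the kernel and induction on $t$,
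\begin{equation}\label{eq:dom}
\Pr(\text{no failure by step }t,\ \tau_t=\tau,\ \omega_t=\omega)\le\frac{\mathbf 1[\omega\in\Omega_\tau]}{|\Omega|}.
\end{equation}
The right side sums over $\omega$ to $\Piso(\tau)$. So the total variation distance is at most the probability of failure.

\emph{Two estimates for a fixed state.} Run the procedure on a fixed state $\omega$, without moves. Let $Y_t(\omega)$ be the value of $\mathcal D/n$ after $t$ queries; it is nondecreasing in $t$. Consider a trial move from $\omega$ at query $t$ of this run. Let $f_t(\omega)$ be its failure probability, and $a_t(\omega,v)$ the probability that it succeeds and touches $v$. We claim that, for every time $u$ and node $v$,
\begin{equation}\label{eq:two}
\sum_{t\le u}f_t(\omega)\lesssim Y_u(\omega)+\epsilon,
\qquad
\sum_ta_t(\omega,v)\lesssim1.
\end{equation}
Use one cell graph for all the trials. A possible bridge at query $t$ becomes open at that query, because $x$ acquires the missing color. So each edge is a possible bridge at most once, and it is then chosen with probability $O(1/n)$.

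For the first estimate, bridges with a diagonal cell have probability $O(1/n)$ per query and contribute $O(\epsilon)$. For the others, prune at time $u$ and consider two cases.

Suppose one tree is complete and the supports meet. If the trees themselves share a node, take the route between two closest cells, one in each tree, that share a node. If they do not, take the route from the relevant cell of the complete tree through the step that stopped the other. This route is a defect through the bridge, or contains a ladder of length $\ell_0$ through the bridge. So the bridge is deleted.

Suppose neither tree is complete and the bridge is not deleted. Walk from the bridge into each tree until the first flagged cell. This shows that the bridge separates two flagged cells in a tree of the pruned graph. By the diameter bound, the number of such edges is at most $\ell_0$ times the number of flagged cells. Lemma~\ref{lem:prune} now gives the first estimate.

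For the second estimate, case 2 contributes $O(1)$, since each edge is queried at most twice and $z$ is uniform. In case 3, fix a cell $\nu$. If $\nu$ can be swapped at query $t$, then its open component repeats no node, so at most two possible bridges meet that component. After query $t$, the component has at least doubled in size, or it is no longer a complete tree and never will be again. Hence $O(\log n)$ bridges in the entire run cause $\nu$ to be swapped. There are $O(n)$ cells containing $v$. This proves \eqref{eq:two}.

\emph{The probability of failure.} Write $\widetilde Y_t=\min(1,Y_t)$, and let $Z_t=\widetilde Y_t(\omega_t)$ along the coupling, so $Z_0=0$. By \eqref{eq:dom}, the probability of first failing at a step $t$ with $Z_{t-1}<1$ is at most
\[
\E_\omega\sum_tf_t(\omega)\,\mathbf 1[Y_{t-1}(\omega)<1]\lesssim\beta+\epsilon.
\]
Here \eqref{eq:two} covers the steps with $Y_t<1$. There is at most one other step, and it occurs only if the final value of $\widetilde Y$ is $1$.

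It remains to bound the probability that $Z_t$ reaches $1$ before a failure. For each state $\omega$, list its defects in order of appearance. Give them weights $b^{-|\Delta|}/n$, cut off when the total reaches $1$, and call these weights $\theta_\omega(\Delta)$. Those present at time $t$ sum to $\widetilde Y_t(\omega)$.

If query $t$ moves $\omega$ to $\omega^*$, every defect of $(\tau_{t-1},\omega^*)$ with no touched node is a defect of $(\tau_{t-1},\omega)$. Therefore
\[
(Z_t-Z_{t-1})^+\le\widetilde Y_t(\omega^*)-\widetilde Y_{t-1}(\omega^*)+\sum_{\Delta\text{ touched}}\theta_{\omega^*}(\Delta).
\]
Apply \eqref{eq:dom}, reverse the move, and sum over $t$. The expected total increase of $Z$ before a failure is at most
\[
\beta+\E_{\omega^*}\sum_\Delta\theta_{\omega^*}(\Delta)\sum_{v\in\Delta}\sum_ta_t(\omega^*,v)\lesssim\beta.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{A sparse overlap has few defects}\label{app:defects}

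The colored graph $J=H\cup\pi^{-1}H'$ is determined by $(\tau,\pi)$. Its \emph{pieces} are the components formed by the shared edges, including single nodes. Deleting the unshared edges of a path or cycle in $J$ leaves shared stretches, some of which may be single nodes.

Call the path or cycle \emph{reduced} if these stretches lie in distinct pieces and its length is at most $m_1$. For a cycle we also require an unshared edge. Let $\rho$ be the product of edge weights $\zeta$ for edges with one color and $b\zeta^2=e^{2/\Lambda}$ for shared edges. After $t$ queries, put
\[
\Phi_t=\frac1n\sum_{\text{nontrivial reduced paths }P}\rho(P)+\sum_{\text{reduced cycles }C}\rho(C).
\]
We call $(\tau_t,\pi)$ \emph{sparse} if $\Phi_j\le\eta$ for all $j<t$. No condition is placed on $\Phi_t$ itself.

We need a second weight, which also covers blank edges. Put $\gamma=\Lambda^{-4}$, give an edge with $c\in\{0,1,2\}$ colors the weight $p=(e^\gamma\sqrt b)^c/b$, and extend $p$ multiplicatively. The two edges of an open pair have at least two colors in total. So two walks of length $\ell$ whose steps form open pairs satisfy
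\begin{equation}\label{eq:factor}
b^{-\ell}\le e^{-2\gamma\ell}p(P_1)p(P_2).
\end{equation}
All sums of $p$-weights below are restricted to length at most $m$. Let $g(u,v)$ be the $p$-weight of the paths from $u$ to $v$ in $J$, and let $\chi=\max_u\sum_vg(u,v)$. Let $U$ and $V$ be the $p$-weights of all nontrivial paths and all cycles in $J$, respectively.

\begin{lemma}\label{lem:sums}
If $(\tau_t,\pi)$ is sparse, then there is no shared cycle, and
\[
\max g=O(1),\qquad V=O(1),\qquad U\lesssim\eta n,\qquad\chi^2\lesssim\eta n.
\]
If also $\Phi_t\le\eta$, then $V\lesssim\eta$.
\end{lemma}

\begin{proof}
When $\Phi\le\eta$ there is no shared path of length $D$, since it would be reduced and have $\rho\ge n^2$. Just before a shared cycle first appears, it is therefore a reduced cycle with one unshared edge and $\rho\ge\zeta>\eta$. So there is no shared cycle at time $t$.

Assume first that $\Phi_t\le\eta$. The pieces are trees of diameter less than $D$. Contract them, discard nodes that met no colored edge, and give each remaining edge weight $\zeta$. Call this multigraph $\bar J$.

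A cycle of length at most $2m$ in $\bar J$ lifts to a reduced cycle of at least the same weight. The same holds for a path, once its end nodes are chosen within their pieces. So these cycles have total weight at most $\eta$, and
\begin{equation}\label{eq:bar}
\sum_{\text{paths }Q\subseteq\bar J,\ |Q|\le2m}\zeta^{|Q|}\,|\mathrm{first}(Q)|\,|\mathrm{last}(Q)|\le\eta n+2q,
\end{equation}
where the last two factors are the sizes of the end pieces.

Let $\bar g_j(X,X')$ be the weight of the paths of length at most $j$ between two pieces. We show by induction that $\bar g_j\le1$ for $j\le m$. This is clear if $j=0$ or $X=X'$. Otherwise expand $\bar g_j^2$ as a sum over pairs $(Q,Q')$. Pairs with the same first edge contribute at most $\zeta\bar g_j$. For any other pair, cut both paths at the first node of $Q$ after $X$ that lies on $Q'$. The initial parts form a cycle, and each remainder has total weight at most $1$ by induction. Thus
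\[
\bar g_j^2\le\zeta\bar g_j+4m\eta\le\tfrac34\bar g_j+\tfrac14,
\]
which gives $\bar g_j\le1$.

Next expand the square of $\bar\chi(X)=\sum_{X'}\bar g_m(X,X')|X'|$. Cut each pair $(Q,Q')$ at the last node of $Q$ that lies on $Q'$. Each initial part has total weight at most $1$, and the remainders join into one path. By \eqref{eq:bar}, $\bar\chi(X)^2\le(2m+1)(\eta n+2q)$.

A path or cycle in $J$ with $j$ unshared edges has $p\le2\zeta^j$, since $\gamma(1+2D)\le1/\Lambda$. It projects to a trail in $\bar J$, that is, a walk with no repeated edge. It is determined by this trail and, for a path, its end nodes.

Erasing the first loop of a trail removes a cycle. The trail is recovered by inserting this cycle, with a specified root and direction, at the first visit to the root. Rooted directed cycles of length at most $m$ have total weight at most $2m\eta\le\frac12$. So trails between two pieces have total weight at most $2\bar g_m$, and nontrivial closed trails have total weight at most $\sum_{i\ge1}(2m\eta)^i$. Hence $g\le4$, $V\lesssim\eta$, and $U,\chi^2\lesssim\eta n$.

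In general these bounds hold before the last query. If that query adds a second color to an edge, all weights grow by at most a constant factor. If it colors a blank edge, split the new paths and cycles at that edge. Then $g$ and $V$ grow by $O(1)$, $\chi$ by $O(\chi)$, and $U$ by $O(\chi^2)$.
\end{proof}

We now include blank edges. Given $(\tau,\pi)$, they form a uniform matching. Any $j\le4m$ prescribed blank edges are present with probability at most $2N^{-j}$. For each path or cycle that could occur in a completion of $J$, put $\hat p=p\,N^{-j}$, where $j$ is its number of blank edges. The expected $p$-weight of systems of at most four edge-disjoint paths or cycles is then at most twice the product of the corresponding sums of $\hat p$.

A path or cycle with blank edges is a sequence of colored stretches, possibly single nodes, joined by those edges. Summing over an interior stretch and its two adjacent blank half-edges, and charging it one blank edge, gives a factor of at most
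\[
\frac{nrb+r^2U}{bN}=1+O(U/n).
\]
If $(\tau,\pi)$ is sparse, a product of $m$ such factors is $O(1)$. An end stretch contributes $O(\chi)$ if its outer node is prescribed and $O(n)$ otherwise. The one uncharged blank edge of a path contributes $O(1/n)$. Requiring a free stretch to contain an endpoint of a colored edge replaces its total $O(n)$ by $O(U+q)$.

Say that a path \emph{meets} $J$ if it contains an endpoint of a colored edge. Summing over the number of stretches and using Lemma~\ref{lem:sums}, we obtain, for sparse $(\tau,\pi)$ and all $u,v$,
\begin{equation}\label{eq:hat}
\begin{gathered}
\sum_{P:u\to v}\hat p(P)\lesssim1,\qquad
\sum_{P\text{ from }u}\hat p(P)\lesssim\sqrt{\eta n},\qquad
\sum_P\hat p(P)\lesssim n,\\
\sum_{P\text{ meets }J}\hat p(P)\lesssim\eta n,\qquad
\sum_C\hat p(C)\lesssim1.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:defects}
If $(\tau,\pi)$ is sparse, then $\E_{\mathrm{iso}}[\mathcal D\mid\tau,\pi]\lesssim\eta n$.
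\end{lemma}

\begin{proof}
By \eqref{eq:factor} and \eqref{eq:hat}, ladders of length $\ell_0$ contribute $\lesssim e^{-2\Lambda^2}n^2$. There are $O(q)$ defects of type (b), since each consists of a colored edge and an adjacent edge.

For type (a), assume by symmetry that the first walk reaches a starting node. Drop the last step of the second walk, at the cost of a constant factor. If the first walk reaches the start of the second, they join into a single path that meets $J$. Otherwise the first walk is a cycle, disjoint from the remaining path. The cycle has an unshared edge, so the corresponding step of the second walk is colored, and the remaining path meets $J$. By \eqref{eq:factor} and \eqref{eq:hat}, both cases contribute $\lesssim\eta n$.
\end{proof}

\subsection{The overlap stays sparse}\label{app:sparse}

A \emph{contact} of length $d\ge0$ is a path $P$ in $H$ together with a path $P'$ in $H'$, both of length $d$. For $d=0$, any two nodes are allowed. The contact is \emph{realized} if $\pi(P)=P'$.

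\begin{lemma}\label{lem:contact}
Fix a transcript $\tau$ and $k\le m_1+1$ contacts of lengths $d_1,\ldots,d_k$. Let $\mathcal E$ be the event that $(\tau,\pi)$ is sparse and the contacts are realized in distinct pieces. Then
\[
\Piso(\mathcal E\mid\tau)\le2\prod_{i=1}^k\frac1{n\,b^{d_i}}.
\]
\end{lemma}

\begin{proof}
Write the contacts as $(P_i,P_i')$, and let $u_i$ be the first node of $P_i$. Choose independent uniform nodes $z_i$. Grow a tree from a uniform cell on $(u_i,z_i)$, using an independent cell graph for each $i$. We claim that, given any $\pi$ for which $\mathcal E$ holds, the trees are complete and node-disjoint with probability at least $1/2$.

By Lemma~\ref{lem:prune}, tree $i$ is complete and has depth less than $\ell_0$ unless $z_i=u_i$ or its pruned component has a flagged cell. Each such component with a non-diagonal cell contains at most one of the $r!\,n$ possible starting cells. By Lemma~\ref{lem:defects}, the exceptional probability is $\lesssim\eta$.

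Suppose two trees $i\ne j$ of depth less than $\ell_0$ share a node. Choose ladders $(Q_1,Q_2)$ from $(u_i,z_i)$ and $(Q_3,Q_4)$ from $(u_j,z_j)$ in these trees that share a node and have least total length. Only their last cells share nodes. So the four paths are edge-disjoint, and two of them join into a path of length at most $m$.

By \eqref{eq:factor}, two given ladders occur with probability at most $n^{-2}\prod_ap(Q_a)$. We sum using \eqref{eq:hat}.
\begin{itemize}
\item Suppose $Q_1$ and $Q_3$ join. The resulting path connects distinct pieces, so it has an unshared edge. Hence $Q_2$ or $Q_4$ meets $J$. The contribution is $\lesssim n^{-2}\cdot1\cdot\eta n\cdot n=\eta$.
\item In the other three cases we obtain a path from $u_i$, a path from $u_j$, and one unrestricted path. The contribution is $\lesssim n^{-2}(\sqrt{\eta n})^2n=\eta$.
\end{itemize}
A union bound over $i$ and $j$ proves the claim.

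On success, swap all the trees. Since $P_i$ is shared, tree $i$ follows it in the first coordinate. Its companion in the second coordinate is $s(P_i)=(\pi^*)^{-1}P_i'$. By Lemma~\ref{lem:swap}, swapping is an involution on pairs consisting of a state in $\Omega_\tau$ and a successful outcome. It preserves probability, because the probability of an outcome depends only on its numbers of cells.

Thus $\frac12\Piso(\mathcal E\mid\tau)$ is at most the probability that, for a uniform $\omega^*\in\Omega_\tau$, every tree $i$ pairs $P_i$ with $(\pi^*)^{-1}P_i'$. Given $\omega^*$, this prescribes $z_i$ and one pair in each of $d_i$ successive cells. Its probability is at most $\prod_in^{-1}b^{-d_i}$.
\end{proof}

\begin{lemma}\label{lem:sparse}
Under $\Piso$, the probability that $\Phi_t>\eta$ at some time $t$ when $\tau_t$ is tame is $\lesssim\eta$.
\end{lemma}

\begin{proof}
We describe a reduced path or cycle by a \emph{pattern} that does not refer to $\pi$. The pattern records its sequence of colors, its maximal red stretches as nontrivial paths in $H$, and its maximal blue stretches as nontrivial paths in $H'$. For a cycle we fix a starting point and a direction. If one color covers the whole cycle, we record that cycle of $H$ or $H'$ in place of the stretches of that color.

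Each component of the intersection of the red and blue parts gives a contact. The pattern and $\pi$ determine the path or cycle. Let $j$ be the number of recorded paths and $k$ the number of contacts. Counting nodes minus edges gives $k=j-1$ for a path and $k=j$ for a cycle. Moreover, if the contacts have lengths $d_i$, then
\[
\rho\prod_ib^{-d_i}=\zeta^{\#\text{red edges}+\#\text{blue edges}}.
\]

Give a path pattern the value $\rho/n$ and a cycle pattern the value $\rho$. Each recorded path can be assigned a color and a position in at most $2m_1^2$ ways. So for a tame transcript, \eqref{eq:tame} bounds the sum over all patterns that can be formed from it:
\begin{equation}\label{eq:patterns}
\sum_{\text{patterns}}\text{value}\cdot\prod_i\frac1{nb^{d_i}}
\lesssim\sum_{j\ge1}(2m_1^2\epsilon^{1/2})^j+\epsilon^{1/2}\sum_{j\ge0}(2m_1^2\epsilon^{1/2})^j
\lesssim\epsilon^{1/2}.
\end{equation}
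The second series accounts for cycles covered by one color.

A pattern is \emph{born} at the first time $t$ when everything it records lies in the transcript. Count it if, at that time, $\tau_t$ is tame, $(\tau_t,\pi)$ is sparse, and its contacts are realized in distinct pieces. Apply Lemma~\ref{lem:contact} at each time, conditionally on $\tau_t$, to the patterns born then. Each pattern is born once, and all those born at tame times belong to the last tame transcript. By \eqref{eq:patterns}, the total counted value has expectation $\lesssim\epsilon^{1/2}=\eta^2$.

Let $t^*$ be the first time with $\Phi_{t^*}>\eta$, and suppose $\tau_{t^*}$ is tame. Tameness and sparsity hold at all times up to and including $t^*$. Pieces only grow, so contacts in distinct pieces at time $t^*$ were in distinct pieces when their pattern was born. Hence the pattern of every term of $\Phi_{t^*}$ was counted, and the total counted value exceeds $\eta$. Markov's inequality finishes the proof.
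\end{proof}

\subsection{Completing the proof}\label{app:finish}

Modify the procedure to halt as soon as its transcript is not tame. All transcripts before the final one are tame. By Lemma~\ref{lem:sparse}, the final pair $(\tau,\pi)$ is sparse except with probability $\lesssim\eta$. Lemma~\ref{lem:defects} gives $\beta\lesssim\eta$. By Lemma~\ref{lem:couple}, the two laws of the modified transcript are at distance $o(1)$.

The modification takes effect with probability $o(1)$ under $\Pind$ by Lemma~\ref{lem:tame}, and hence also under $\Piso$. So the two laws of the original transcript are at distance $o(1)$ as well.

It remains to condition on the graphs being simple. For bounded degrees $d_v$ with $\sum_vd_v\to\infty$, a uniform matching is simple with probability $\exp(-\mu-\mu^2)+o(1)$, where $\mu=\sum_vd_v(d_v-1)/(2\sum_vd_v)$~\cite{bollobas80}. Suppose at most $q=o(n)$ exposed edges form a simple graph. The residual degrees have $\mu=b/2+o(1)$, and a new edge is parallel to an exposed one with probability $O(q/n)$. So the whole graph is simple with conditional probability $c_r+o(1)$, where $c_r=e^{-(r^2-1)/4}$.

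Under $\Pind$, both $H$ and $H'$ are simple with probability $1-o(1)$, by tameness. Under $\Piso$, so is $J$, by Lemma~\ref{lem:sparse} and the last statement of Lemma~\ref{lem:sums}. The conditional probability of simplicity given the transcript thus tends in probability to $c_r^2$ and $c_r$, respectively. Conditioning therefore changes each transcript law by $o(1)$.

The conditioned graphs have the distributions of Section~2.1, and reading a node costs at most $r$ queries. All estimates are uniform over deterministic procedures, so we can average over the random bits. This proves Theorem~\ref{thm:lower} with $K=K_0+1$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:roots}]
Fix the random bits, so that the final transcript determines $R$ and $R'$. Apply Lemma~\ref{lem:contact} separately to each contact of length zero in $R\times R'$. In the configuration model this bounds the probability by $2k^2/n+o(1)$, since sparsity fails with probability $o(1)$. Conditioning on simplicity costs a constant factor.
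\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We show that two samples from one graph have a common subgraph that is too dense to occur in two independent graphs. Let $h=\lfloor c\ln n\rfloor$, where $c=c(r)>0$ is small and in particular $b^{20h}\le\sqrt n$. Put
\[
\vartheta=8/\sqrt h,\qquad\lambda=\vartheta b^{-h}.
\]
In each input, independently select every node as a root with probability $\lambda$, and extract its height-$h$ subgraph. Give up, without extracting anything, if there are more than $2\lambda n$ roots; this has probability $o(1)$. The size is at most $6\vartheta n=O(n/\sqrt{\log n})$.

With labels as features, one proper layer and injective poolings determine the union of the extracted subgraphs. The comparator answers ``same'' if the two unions contain isomorphic subgraphs with $v\ge\sqrt n$ nodes and at least $(1+\frac1{4h})v$ edges.

\begin{lemma}
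Under $\Pind$, the comparator answers ``same'' with probability $o(1)$.
\end{lemma}

\begin{proof}
We may use the configuration model, at the cost of a constant factor. We count common subgraphs with $v$ nodes and $f\le rv/2$ edges. There are at most $\binom nvn^v$ choices of corresponding nodes. There are at most $2^{rv}(rv)^f$ choices of edges in the first graph, and $(r!)^v$ correspondences between half-edges. In each graph the edges are present with probability $\prod_{i<f}(N-2i-1)^{-1}\le(2e/N)^f$.

For $f\ge(1+\frac1{4h})v$, the expected count is therefore at most
\[
C^v(v/n^2)^{f-v}\le C^vn^{-v/(4h)}\le\big(Ce^{-1/(4c)}\big)^v\le2^{-v},
\]
where $C$ depends only on $r$ and $c$ is small enough. Sum over $f$ and over $v\ge\sqrt n$.
\end{proof}

\begin{lemma}
Under $\Piso$, the comparator answers ``same'' with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Identify the two graphs, and call the two independent root sets red and blue. The expected number of cycles of length at most $8h+1$ is $O(b^{8h})$. So with probability $1-o(1)$, all but $o(n)$ nodes have a tree as their radius-$4h$ ball. Fix such a graph.

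A \emph{spine} is a path of length $h$ from a red root to a blue root, with positions $0,\ldots,h$. A \emph{link} between two disjoint spines is a path of length $h$ from position $j$ of one to position $h-j$ of the other, where $0<j<h$, that otherwise avoids both.

A spine lies in the subgraphs of both its roots. A link lies on a path of length $2h$ between the two red roots, and on another between the two blue roots. Hence all spines and links belong to both unions.

The expected number of spines is at most $\sigma=nrb^{h-1}\lambda^2$. Among links whose two endpoints have tree balls of radius $4h$, choose first the connecting path, then $j$, then the two spines. Their expected number is
\[
(1-o(1))\cdot\tfrac12nrb^{h-1}(h-1)\big((b-1)b^{h-1}\big)^2\lambda^4\ge(8-o(1))\sigma.
\]

Call such a link \emph{good} if no third spine meets it or its two spines, and no other link meets it. Condition on its four roots and call them old. Roots of either color other than these are new. We show that the link is good with probability $1-o(1)$.
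\begin{itemize}
\item The old roots form no third spine, since the other red--blue distances are $h+2j$ and $3h-2j$.
\item The expected number of spines with exactly one old root is $O(b^h\lambda)=o(1)$.
\item The expected number of spines with two new roots that meet the configuration is $O(h^2b^h\lambda^2)=o(1)$.
\item The expected number of links with four new roots that meet our link is $O(h^3b^{3h}\lambda^4)=o(1)$.
\item In a tree, a link from an old spine to a spine with new roots can meet our link only if it leaves the old spine at the same node. Their expected number is $O(b^{2h}\lambda^2)=o(1)$. There is no second link between the two old spines.
\end{itemize}

The numbers of spines and of good links are sums over nodes of variables bounded by $O(hb^{3h})$. Each variable depends only on the roots within distance $4h$ of its node. Their variances are therefore $O(nh^2b^{14h})=o(\sigma^2)$. With probability $1-o(1)$, there are at most $2\sigma$ spines and $L\ge4\sigma$ good links.

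Take the union of the good links and their $S\le L/2$ spines. These spines are pairwise disjoint, as are the links, and each link meets the spines only at its two endpoints. The union has $v=S(h+1)+L(h-1)$ nodes and $f=(S+L)h$ edges. Thus $\sqrt n\le v\le2Lh$ and
\[
f-v=L-S\ge\frac L2\ge\frac v{4h}.
\]
So the comparator answers ``same''.
\end{proof}

The two lemmas give advantage $1-o(1)$, which proves Theorem~\ref{thm:upper}. \qed

\end{document}
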